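# The Sharp Exponential Rate in the Agility Bound for the Stochastic TSP with Regular Symmetric Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler, Gal and Karaman proved that a vehicle needs time at least a constant multiple of $n^{1-1/\gamma}\int f^{1-1/\gamma}g^{-1/\gamma}$ to visit $n$ random targets of density $f$. Here $g$ is its agility and $\gamma$ its small-time constraint factor. Their constant is below $(2/3)^\gamma$ and also depends on a branching factor. We find the best constant, up to a factor polynomial in $\gamma$, for smooth symmetric control-affine systems whose bracket flag and its workspace projection have constant rank, with targets visited from a compact set of configurations. In workspace dimension $d$ it is $\prod_{j=1}^{\gamma-d}\binom{d-1+j}{j}^{-1/\gamma}$. In the worst dimension this decays like $\lambda^{-\gamma}$, where $\lambda=\sqrt{1+e}\,e^{-e/(2+2e)}\approx1.338$. Vehicles on jet spaces attain the bound. Their fibers are noncompact, but their tours stay in a compact set. In the same class, adversarial targets can be exponentially harder than random ones, and the normalized tour length of one system can change exponentially with the density.

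## 1. Introduction and Motivation

### 1.1 Introduction, motivation, and previous work

The Dynamic Stochastic Traveling Salesman Problem (DSTSP) asks how quickly a vehicle with differential constraints can pass through $n$ independent random targets. Beardwood, Halton and Hammersley [6] treated Euclidean motion. The order of growth was later found for the Dubins car [17] and for general classes of dynamics [2], [10]. It is $n^{1-1/\gamma}$ when the region reachable in time $\varepsilon$ has volume of order $\varepsilon^\gamma$.

Adler, Gal and Karaman [1] took up the constant factor. They call the coefficient $g$ of $\varepsilon^\gamma$ the *agility*, and compare the tour length with $n^{1-1/\gamma}I(f)$, where
$$I(f)=\int f(x)^{1-1/\gamma}g(x)^{-1/\gamma}\,dx .$$
For symmetric dynamics they place the ratio asymptotically between $\beta^{-1}$ and a constant that is at least $24$. Here $\beta$ has order $\max(\log b,(3/2)^\gamma)$, and the *branching factor* $b$ is a doubling constant of the configuration space. They also show that adversarial targets cost at most a system-dependent factor more than the worst density. They ask whether the ratio tends to a constant $\beta_\Pi$ that does not depend on $f$.

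For Euclidean motion the limiting ratio approaches $1$ in high dimension, by a theorem of Rhee [16]. One might therefore suspect that the exponentially small lower constant comes only from the union bound in its proof. We determine how much of this loss is real.

### 1.2 Contribution

For the regular symmetric systems of Section 4, with targets visited from a compact set of configurations, we remove $b$ from the lower bound. We also lower the base $3/2$ to $\lambda\approx1.338$ and show that it cannot be lowered further.

The reason is that agility measures the size of one reachable set. It does not measure how many different reachable sets the vehicle can select through its hidden state. Our extremal vehicles carry a polynomial with exponentially many coefficients and fit it to many targets at once.

The passage from covering trajectories to bounding tours follows [4], [2] and [1]. Our new ingredients are:

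- a normal form with constants that are independent of the dimension of the configuration space;
- a coding of trajectories that updates Taylor coefficients of different orders at different rates;
- a short curve supporting a very large multivariate Vandermonde minor.

The first uses maximal frames as in Nagel, Stein and Wainger [15]. The second refines the coding of smooth functions by Kolmogorov and Tikhomirov [13]. Related estimates on norming sets and Vandermonde conditioning appear in [7], [9]. Our constraint is the length of a curve through the nodes.

### 1.3 Paper organization

Section 2 fixes notation, Section 3 states the results, and Section 4 gives the assumptions. Sections 5 and 6 prove the lower and upper bounds. Section 7 derives the consequences for adversarial targets and for $\beta_\Pi$.

## 2. Preliminaries and Problem Definition

The letters $C,c$ denote positive absolute constants that may change from line to line. Since $\gamma\ge2$, absolute factors can be absorbed into $\gamma^{C}$.

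### 2.1 The dynamic system and its agility

The configuration space $\mathcal Q$ is a smooth manifold, and the workspace $\mathcal X$ is a Riemannian manifold of dimension $d\ge2$. The position map $q\mapsto[q]$ is a smooth submersion onto $\mathcal X$. The dynamics are
$$\dot q=h_u(q)=\sum_a u_ah_a(q),\qquad u\in\mathcal U,$$
where the fields $h_a$ are smooth and $\mathcal U=-\mathcal U$ is a compact convex set with nonempty interior. The length of a trajectory is its duration, and distance in $\mathcal Q$ means travel time.

Let $R_\varepsilon(q)$ be the ball of radius $\varepsilon$ about $q$, and $\bar R_\varepsilon(q)$ its image in $\mathcal X$. As in [1],
$$g(q)=\lim_{\varepsilon\to0}\varepsilon^{-\gamma}\operatorname{Vol}\bar R_\varepsilon(q),\qquad g(x)=\sup_{[q]=x}g(q).$$

### 2.2 The Dynamic Stochastic TSP

The targets $X_1,\dots,X_n$ are independent with density $f$. For compact $K\subseteq\mathcal Q$, let $\mathrm{TSP}^K$ be the infimal length of a trajectory that visits every target at a configuration in $K$. If all configurations over the support of $f$ lie in $K$, as is assumed in [1], this is the ordinary tour length.

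An event holds *with very high probability* (wvhp) if it fails with probability at most $c_1\exp(-c_2n^{c_3})$, for positive $c_1,c_2,c_3$ independent of $n$.

### 2.3 Jet vehicles

Given integers $2\le d\le\gamma$, we write throughout
$$k=d-1,\qquad r=\gamma-d,\qquad N_j=\binom{k+j}{j}.$$
A configuration of the *jet vehicle* $J(d,\gamma)$ is a pair $(x,P)$, where $x\in\mathbb R^k$ and $P$ is a real polynomial on $\mathbb R^k$ of degree at most $r$. Its position is $(x,P(x))\in\mathbb R^d$, and
$$\dot x=u,\qquad \dot P=\sum_{|\alpha|=r}v_\alpha(\,\cdot-x)^\alpha,\qquad |u|^2+|v|^2\le1. \tag{1}$$
Thus the vehicle slides along the graph of $P$ and steers its derivatives of top order. This is the usual Carnot structure on a jet space [19]. For $d=2$ it is the chained form used for wheeled vehicles [14].

Translating $x$ and $P$ together is a symmetry, and so is adding a fixed polynomial to $P$. Both preserve workspace volume. The dilation $(x,P)\mapsto(\varepsilon x,\varepsilon^{r+1}P(\cdot/\varepsilon))$ multiplies lengths by $\varepsilon$. Hence $\operatorname{Vol}\bar R_\varepsilon(q)=g\varepsilon^\gamma$ with $g$ constant.

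Along any trajectory,
$$|P_t(x_t)-P_0(x_t)|\le\int_0^t|x_t-x_s|^r\,ds\le t^{r+1}. \tag{2}$$
Conversely, in unit time from $(0,0)$ we can set $P=ax_1^r$ with $|a|\le\frac12$ and then move to any $x\in[\frac1{4\gamma},\frac1{2\gamma}]^k$. Therefore
$$(4\gamma)^{-\gamma}\le g\le2^d. \tag{3}$$

Let $K_0$ be the compact set on which $x\in[-1,2]^k$ and all coefficients of $P$ lie in $[-2,2]$.

## 3. Main Results

The terms *regular* and *admissible* are defined in Section 4. Jet vehicles are regular. The governing parameter is
$$\Lambda=\Lambda(d,\gamma)=\Big(\prod_{j=1}^{r}N_j\Big)^{1/\gamma}.$$

### 3.1 Main concentration bounds

**Theorem 1.** For every regular system, admissible density $f$ and compact set $K$,
$$\mathrm{TSP}^K\ge\gamma^{-C}\Lambda^{-1}\,n^{1-1/\gamma}I(f)\qquad\text{wvhp}.$$

**Theorem 2.** For $J(d,\gamma)$ and every admissible density $f$ supported in $[0,1]^d$,
$$\mathrm{TSP}^{K_0}\le\gamma^{C}\Lambda^{-1}\,n^{1-1/\gamma}I(f)\qquad\text{wvhp}.$$
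The whole tour can be kept in $K_0$.

Let $c^*(d,\gamma)$ be the supremum of the constants that can replace $\gamma^{-C}\Lambda^{-1}$ in Theorem 1 for all regular systems with these parameters. The two theorems and the calculation in Appendix B give the following.

**Corollary 3.** We have $\gamma^{-C}\le c^*(d,\gamma)\Lambda(d,\gamma)\le\gamma^C$. Consequently
$$\gamma^{-C}\lambda^{-\gamma}\le\min_{2\le d\le\gamma}c^*(d,\gamma)\le\gamma^{C}\lambda^{-\gamma},\qquad\lambda=\sqrt{1+e}\;e^{-e/(2+2e)}.$$
This rate is attained at $d=\gamma/(1+e)+O(1)$.

### 3.2 Adversarial targets and the limiting constant

**Theorem 4.** For $J(d,\gamma)$ there are $n$ targets in $[0,1]^d$ for which every tour has length at least $(n-1)n^{-1/\gamma}$. For every admissible density on that cube, $\mathrm{TSP}^{K_0}\le\gamma^C\Lambda^{-1}n^{1-1/\gamma}$ wvhp.

**Theorem 5.** For all $2\le d\le\gamma$ there are a regular system on the configuration space of $J(d,\gamma)$, with the same $d$ and $\gamma$, and uniform densities $f_1,f_2$ on two unit cubes, with the following property. For every compact $K\supseteq K_0$, wvhp,
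$$\frac{\mathrm{TSP}^K}{n^{1-1/\gamma}I(f_1)}\le\frac{\gamma^C}{\Lambda}\ \text{ under }f_1,\qquad\qquad\frac{\mathrm{TSP}^K}{n^{1-1/\gamma}I(f_2)}\ge\gamma^{-C}\ \text{ under }f_2.$$

For a suitable $d$, both separations are at least $\gamma^{-C}\lambda^\gamma$. In particular, the constant $\beta_\Pi$ sought in [1] need not exist in this class.

**Remark.** The fibers of a jet vehicle are noncompact, so the compactness and speed assumptions of [1] hold for it only on bounded sets. One may impose such a set as a state constraint, like a velocity bound on a double integrator. Our tours respect the constraint $K_0$, and constraints can only lengthen tours. We do not claim sharpness for the smaller class whose fibers are closed manifolds. We have also not optimized $C$, so we claim no numerical improvement for particular vehicles with small $\gamma$.

## 4. Assumptions

### 4.1 Assumptions about the targets and the dynamics

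A density is *admissible* if it is bounded, compactly supported and continuous almost everywhere.

A *bracket of length $j$* is an iterated Lie bracket, in any arrangement, of $j$ fields $h_u$ with $u\in\mathcal U$. Let $D^j_q$ be the span at $q$ of the brackets of length at most $j$. The system is *regular* if:

1. $\dim D_q^j$ does not depend on $q$, and equals $\dim\mathcal Q$ for large $j$;
2. the dimension of the image of $D^j_q$ in $T_{[q]}\mathcal X$ does not depend on $q$.

The first condition is equiregularity. The second is our precise version of the projection-regularity used in [1, Appendix B].

Define weights $w_1\le\dots\le w_d$ so that the dimension in condition 2 equals $\#\{i:w_i\le j\}$, and put
$$\gamma=\sum_iw_i,\qquad\Gamma=\sum_jj\dim(D^j/D^{j-1}).$$
Lemma 6 confirms that this $\gamma$ is the small-time constraint factor.

For (1), $D^j$ is spanned by the $x$-directions and the variations $(\cdot-x)^\alpha$ of $P$ with $r-j<|\alpha|\le r$. So $J(d,\gamma)$ is regular, with weights $(1,\dots,1,r+1)$.

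### 4.2 Tangent models

Here and in Section 5, the coordinate $z_i$ on $\mathbb R^d$ has degree $w_i$. Let $\mathcal P_j$ be the polynomials of degree at most $j$, and let $\delta_\varepsilon z=(\varepsilon^{w_i}z_i)_i$. The norm $\|\xi\|$ of a polynomial is the sum of the absolute values of its coefficients. It is submultiplicative.

A *model* is a family of vector fields $Z_u$ on $\mathbb R^d$, linear in $u$, whose brackets span at $0$ and for which $Z_uz_i$ is a homogeneous polynomial of degree $w_i-1$. A control determines polynomial maps $G_t$ by
$$G_0=\mathrm{id},\qquad\frac d{dt}(\xi\circ G_t)=Z_{u(t)}(\xi\circ G_t)\quad\text{for all polynomials }\xi. \tag{4}$$
We call $t\mapsto G_t(0)$ a *model trajectory*. The set reached within time $T$ is $\hat R_T=\delta_T\hat R_1$. It contains $e^{t_1Z_{u_1}}\circ\dots\circ e^{t_lZ_{u_l}}(0)$ whenever $\sum|t_i|\le T$.

**Lemma 6.** Fix a configuration $q_0$ of a regular system. There are a model and charts $\psi_q$ of $\mathcal X$, depending smoothly on $q$ near $q_0$, with $\psi_q(0)=[q]$ and with $\psi_{q_0}$ of unit Jacobian at $0$, such that the following hold.

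1. Let $\pi$ start at $q$ and use the control $u(\cdot/\varepsilon)$. As $(q,\varepsilon)\to(q_0,0)$, we have $\delta_{1/\varepsilon}\psi_q^{-1}[\pi(\varepsilon t)]\to G_t(0)$, uniformly in the control and for bounded $t$.
2. The agility is continuous on $\mathcal Q$, and $g(q_0)=\operatorname{Vol}\hat R_1>0$.
3. In a small neighborhood of $q_0$ and for small $\rho$, a $\rho$-separated set has $O(\rho^{-\Gamma})$ points. At most $e^{3\Gamma}$ of them lie within $3\rho$ of any one of them.

Appendix A derives this from standard nilpotent approximation.

## 5. The DSTSP Lower Bound

### 5.1 A normal form

The constants in the usual Ball-Box Theorem depend on the system. We need constants that depend only on $\gamma$, and only mildly.

Fix a model. The value at $0$ of a bracket of length $j$ involves only coordinates of weight $j$. Choose brackets $Y_1,\dots,Y_d$ of lengths $w_1,\dots,w_d$ that maximize
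$$\Delta=|\det(Y_1(0),\dots,Y_d(0))|>0.$$

**Lemma 7.** $\operatorname{Vol}\hat R_1\ge\gamma^{-C\gamma}\Delta$.

*Proof.* We combine a Jacobian estimate with Bézout's theorem, as in Christ [8]. By the Jacobi identity, a bracket of length $w$ is a signed sum of at most $2^w$ nested brackets. So there are nested brackets
$$Y_i'=\operatorname{ad}Z_{i,1}\cdots\operatorname{ad}Z_{i,w_i-1}\,Z_{i,w_i},\qquad Z_{i,l}\in\{Z_u:u\in\mathcal U\},$$
with $|\det(Y_i'(0))|\ge2^{-\gamma}\Delta$. Put
$$a_i=e^{t_{i,1}Z_{i,1}}\circ\dots\circ e^{t_{i,w_i-1}Z_{i,w_i-1}},\qquad W_i=(a_i)_*Z_{i,w_i}.$$
The $l$th coordinate of $W_i(0)$ is an ordinary homogeneous polynomial of degree $w_l-1$ in $t$. Thus $\det(W_i(0))$ is homogeneous of degree $r$ in the $r$ variables $t_{i,l}$.

The coefficient of the product of all these variables is $\pm\det(Y_i'(0))$. It is also the average of $\det(W_i(0))\prod t_{i,l}$ over $t\in\{\pm1\}^r$. We can therefore fix signs for which $|\det(W_i(0))|\ge2^{-\gamma}\Delta$.

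Since $e^{sW_i}=a_i\circ e^{sZ_{i,w_i}}\circ a_i^{-1}$, the map $\Psi(s)=e^{s_1W_1}\circ\dots\circ e^{s_dW_d}(0)$ sends $[-1,1]^d$ into $\hat R_{2\gamma}$. Its $l$th coordinate has ordinary degree at most $w_l$. By Bézout's theorem, each point has at most $\prod w_l\le2^\gamma$ nondegenerate preimages.

The Jacobian of $\Psi$ has degree at most $\gamma$ and modulus at least $2^{-\gamma}\Delta$ at $0$. By Markov's polynomial inequality, its modulus is at least half its maximum on a subcube of side $1/(2\gamma^3)$. The area formula gives
$$(2\gamma)^\gamma\operatorname{Vol}\hat R_1=\operatorname{Vol}\hat R_{2\gamma}\ge2^{-2\gamma-1}(2\gamma^3)^{-d}\Delta.\qquad\square$$

**Lemma 8.** After a polynomial change of coordinates that commutes with the dilations and has constant Jacobian,
$$\operatorname{Vol}\hat R_1\ge\gamma^{-C\gamma},\qquad\|Z_u\xi\|\le\|\xi\|\quad(u\in\mathcal U,\ \xi\in\mathcal P_\gamma).$$

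*Proof.* The map $y\mapsto e^{y_dY_d}\circ\dots\circ e^{y_1Y_1}(0)$ commutes with dilations and has invertible differential at $0$. It is therefore a block triangular polynomial diffeomorphism with Jacobian $\pm\Delta$. In the coordinates $y$, Lemma 7 reads $\operatorname{Vol}\hat R_1\ge\gamma^{-C\gamma}$. Also,
$$\text{the coefficient of }y^\alpha\text{ in }\xi\text{ is }\ (Y_1^{\alpha_1}\cdots Y_d^{\alpha_d}\xi)(0)/\alpha!. \tag{5}$$

Let $\mathcal B$ be the convex hull of all brackets. It is symmetric, and $[\mathcal B,\mathcal B]\subseteq\mathcal B$. By maximality and Cramer's rule, every $W\in\mathcal B$ has $W(0)=\sum c_lY_l(0)$ with $|c_l|\le1$. Hence
$$W=\sum_lc_lY_l+(d+1)V,\qquad V\in\mathcal B,\quad V(0)=0. \tag{6}$$

Call the $Y_l$, and the members of $\mathcal B$ that vanish at $0$, *letters*. Let $A_m$ be the supremum of $|W_1\cdots W_my_i(0)|$ over all $i$ and all words of $m$ letters.

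Sort such a word so that the vanishing letters come first and the $Y_l$ follow in order. By (5), the sorted word has value $0$ or $1$. Sorting takes at most $m^2/2$ adjacent exchanges. By (6), the commutator from each exchange contributes at most $(2d+1)A_{m-1}$. Thus
$$A_1\le1,\qquad A_m\le1+\tfrac12m^2(2d+1)A_{m-1}.$$
It follows that $A_m\le\mu^{m-1}$ for $m\le\gamma$, where $\mu=2\gamma^3$.

By (5) and (6), the coefficient of $y^\alpha$ in $Z_uy_i$ has modulus at most $(2d+1)\mu^{|\alpha|}/\alpha!$. In the coordinates $y'=d\mu\,y$ we get
$$\|Z_uy_i'\|\le d\mu(2d+1)\sum_\alpha\frac{d^{-|\alpha|}}{\alpha!}=e\,d\mu(2d+1).$$
The Leibniz rule now gives $\|Z_u\xi\|\le\kappa\|\xi\|$ on $\mathcal P_\gamma$, with $\kappa=e\gamma d\mu(2d+1)\le\gamma^C$.

Finally take $z=\delta_{1/\kappa}y'$. Since $Z_u$ lowers degrees by one, its norm is now at most $1$. The two rescalings multiply volume by $(d\mu)^d\kappa^{-\gamma}\ge\gamma^{-C\gamma}$. $\square$

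### 5.2 Coding trajectories at several rates

There are at most $N_j$ relevant coefficients of degree $j$. We can afford to record them once every $N_j$ units of time. The errors that build up between records multiply across degrees, and this produces $\Lambda$.

**Lemma 9.** For every model and integer $T\ge1$ there is a family of at most $\exp(C\gamma^5T)$ sequences $(B_0,\dots,B_{T-1})$ of compact sets with
$$\operatorname{Vol}B_m\le\gamma^{C\gamma}\Lambda^\gamma\operatorname{Vol}\hat R_1,$$
such that every model trajectory of duration $T$ has a sequence in the family with $G_t(0)\in B_m$ for all $m$ and all $t\in[m,m+1]$.

*Proof.* The statement is unchanged by the coordinate change of Lemma 8, so we use those coordinates. For $j<w_d\le r+1$, the variable $z_d$ does not occur in $\mathcal P_j$, so $\dim\mathcal P_j\le N_j$. Let $T_j\le2^\gamma$ be the least power of two that is at least $N_j$.

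Call a polynomial map $\varphi$ *unipotent* if $\varphi_i-z_i\in\mathcal P_{w_i-1}$ for all $i$. These maps form a group of volume-preserving diffeomorphisms, and this group contains every $G_t$.

Given a trajectory, we choose unipotent maps $\varphi^0=\mathrm{id},\varphi^1,\dots,\varphi^{T-1}$. On the interval $[m,m+1]$, let $c_{ij}(t)$ be the homogeneous part of degree $j$ of $\varphi_i^m\circ G_t$. Then $c_{i,w_i}=z_i$, and (4) gives $\dot c_{ij}=Z_{u(t)}c_{i,j+1}$. For $j<w_i$ we maintain the following rule:

> If $T_j$ divides $m$, then $\|c_{ij}\|\le1$ just after the change to $\varphi^m$. Otherwise that change leaves $c_{ij}$ unaltered.

As long as the rule holds, $\sup\|c_{ij}\|\le1+T_j\sup\|c_{i,j+1}\|$. Hence
$$\|c_{ij}(t)\|\le\prod_{l=j}^{w_i-1}2T_l. \tag{7}$$

*Maintaining the rule.* At time $m\ge1$, put $E=\varphi^{m-1}\circ G_m$. By (7), $\|E_i\|\le2^{(\gamma+2)w_i}$. So the operator $\xi\mapsto\xi\circ E$ has norm at most $2^{2\gamma^2}$ on $\mathcal P_j$ for $j<\gamma$. It differs from the identity by an operator that lowers degree. Its inverse is therefore a finite Neumann series, of norm at most $2^{C\gamma^3}$.

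Let $j(m)$ be the largest $j<w_d$ for which $T_j$ divides $m$, and let $j_i=\min(j(m),w_i-1)$. Find $\xi_i\in\mathcal P_{j_i}$ such that $\xi_i\circ E$ is the part of $E_i$ of degree at most $j_i$. Then $\|\xi_i\|\le2^{C\gamma^3}$.

Round the coefficients of $\xi_i$ to multiples of $2^{-3\gamma^2}$. This changes $\xi_i\circ E$ by at most $1$ in norm. With the rounded polynomials, the choice
$$\varphi_i^m=\varphi_i^{m-1}-\xi_i\circ\varphi^{m-1}$$
obeys the rule.

*Counting.* There are at most $\exp(C\gamma^4N_{j(m)})$ possible rounded tuples at time $m$. These tuples determine the maps $\varphi^m$. Since
$$\sum_{m=1}^{T-1}N_{j(m)}\le\sum_{j<w_d}N_jT/T_j\le\gamma T,$$
at most $\exp(C\gamma^5T)$ sequences of maps occur.

*Volume.* We have $\varphi_i^m(G_t(0))=c_{i0}(t)$. Let $B_m$ be the preimage under $\varphi^m$ of the box given by (7) with $j=0$. Then
$$\operatorname{Vol}B_m\le8^\gamma\prod_{i=1}^d\prod_{l=1}^{w_i-1}N_l\le8^\gamma\prod_{j=1}^rN_j=8^\gamma\Lambda^\gamma.$$
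The second inequality holds because $N_l$ increases with $l$ and $\sum(w_i-1)=r$. The volume bound in Lemma 8 finishes the proof. $\square$

### 5.3 From tubes to tours

Say that a system has *$(\theta,V)$-tubes at $q_0$* if the following holds for all $q$ in a neighborhood of $q_0$ and all small $\varepsilon$, with a common threshold. There are at most $e^{\theta\Gamma}$ measurable subsets of $\mathcal X$, called the tubes of $q$, each of volume at most $\Gamma Vg(q_0)\varepsilon^\gamma$. Every trajectory of duration $2\Gamma\varepsilon$ from $q$ projects into one of them.

The next proof adapts the cost-balancing argument of [1]. The branching factor disappears because we pay for branching only once per long tube.

**Proposition 10.** Suppose a regular system has $(\theta,V)$-tubes at every point of a compact set $K$, where $\theta\ge1$. Then for admissible $f$,
$$\mathrm{TSP}^K\ge\frac{n^{1-1/\gamma}I(f)}{60\,\theta V^{1/\gamma}}\qquad\text{wvhp}.$$

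*Proof.* Let $\bar f$ be the upper semicontinuous envelope of $f$. Let $g_K(x)$ be the maximum of $g$ over the points of $K$ above $x$, or $0$ if there are none. The function $\bar fg_K$ is bounded and upper semicontinuous, $\bar f=f$ almost everywhere, and $g_K\le g$. By monotone convergence there is a continuous $\omega>\bar fg_K$ with $\int f\omega^{-1/\gamma}\ge\frac34I(f)$.

Give the target $X_i$ weight $\omega(X_i)^{-1/\gamma}$. By Hoeffding's inequality, the total weight is at least $nI(f)/2$ wvhp.

Fix $q_0\in K$ and put
$$\omega_0=\omega([q_0]),\qquad\varepsilon=(nV\omega_0)^{-1/\gamma},\qquad\tau=n^{-1/(2\gamma)}.$$
Near $[q_0]$ we have $fg(q_0)<\omega_0<2\omega$. Take a small compact neighborhood $U'$ of $q_0$, and trim the tubes of its points to this region. Each tube then has probability at most $\Gamma/n$. Let $U$ be a compact neighborhood of $q_0$ in the interior of $U'$, and let $\mathcal N$ be a maximal $\Gamma\varepsilon$-separated subset of $U'$.

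For large $n$, a trajectory of duration $\tau$ from $U$ stays in $U'$. Cut it into $L=\lceil\tau/(\Gamma\varepsilon)\rceil$ pieces of duration at most $\Gamma\varepsilon$. Each piece starts at distance less than $\Gamma\varepsilon$ from a point of $\mathcal N$, so it projects into a tube of that point. Successive such points are within $3\Gamma\varepsilon$ of each other. By Lemma 6, at most $|\mathcal N|e^{(\theta+3)\Gamma L}$ sequences of tubes occur, and $|\mathcal N|$ is polynomial in $n$.

The number of targets in the union of a fixed sequence is binomial with mean at most $\Gamma L$. It exceeds $(\theta+6)\Gamma L$ with probability at most
$$\exp\big((e-1)\Gamma L-(\theta+6)\Gamma L\big)\le e^{-(\theta+4)\Gamma L}.$$
Here $\Gamma L$ has order $n^{1/(2\gamma)}$, and $\Gamma L\le2\tau/\varepsilon$ for large $n$. So wvhp every trajectory of duration $\tau$ from $U$ collects weight at most $28\theta\tau(nV)^{1/\gamma}$. Finitely many sets $U$ cover $K$.

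The visiting times of a tour of length $\ell$ can be covered by at most $\ell/\tau+1$ intervals of length $\tau$, each beginning at a visit. Therefore $28\theta(\ell+\tau)(nV)^{1/\gamma}\ge nI(f)/2$ wvhp, which gives the claim. $\square$

*Proof of Theorem 1.* Apply Lemma 9 with $T=2\Gamma$ to the model at $q_0$. Enlarge each of the finitely many compact sets $\bigcup_mB_m$ to a bounded open set of at most twice its volume, and map it by $\psi_q\circ\delta_\varepsilon$. By Lemma 6 these images are $(\theta,V)$-tubes with $\theta=C\gamma^5$ and $V=\gamma^{C\gamma}\Lambda^\gamma$. Now apply Proposition 10. $\square$

## 6. DSTSP Upper Bound for Jet Vehicles

In this section degree has its ordinary meaning. We build one maneuver that visits arbitrary targets in a fixed list of tall boxes, and then use all its translates.

### 6.1 Changing the polynomial

**Lemma 11.** Let $\rho>0$ and $P=\sum_{|\alpha|\le r}c_\alpha(x/\rho)^\alpha$, with $\sum|c_\alpha|\le(\rho/2)^{r+1}$. Then the vehicle can go from $(0,0)$ to $(0,P)$ in time $2\gamma\rho$.

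*Proof.* By dilation take $\rho=1$. Write a monomial as $x_1^a\tilde x^\nu$, where $\tilde x=(x_2,\dots,x_k)$, and put $l=r-|\nu|\ge a$. The coefficient of $s^{l-a}$ in $(x_1-s)^l$ is $\pm\binom lax_1^a$.

The Lagrange basis polynomials for the nodes $s=0,\dots,r$ have coefficient norms $\binom{r+1}{i+1}$. Hence $x_1^a=\sum_{i=0}^ry_i(x_1-i)^l$ with $\sum|y_i|\le2^{r+1}$.

It follows that $P=\sum_iH_i(x-i\mathbf e_1)$, where the $H_i$ are homogeneous of degree $r$ and $\sum\|H_i\|\le1$. Drive along the first axis, stop at each $i\mathbf e_1$ to add the corresponding term, and drive back. This takes time at most $2r+1$. $\square$

### 6.2 A large Vandermonde minor on a short curve

Let $M_j$ be the largest power of two not exceeding $\max(1,N_j/(2\gamma))$. Then
$$M_0=1,\qquad M_j\ge N_j/(4\gamma),\qquad s_j:=M_j/M_{j-1}\le2\gamma.$$
Put
$$M=M_r\le2^{\gamma-1},\qquad\sigma=2^{-r}\prod_{j=1}^r\frac{M_j}M\ge2^{-\gamma^2}.$$

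**Lemma 12.** There are $M$ points $x^{(i)}\in[-\gamma M,\gamma M]^k$, lying on a closed curve through $0$ of length at most $4\gamma^3M$, such that the matrix
$$\big((x^{(i)}/M)^\alpha\big)_{i\le M,\ |\alpha|\le r}$$
has a minor of some order $m_*\ge M/2$ and modulus at least $\sigma^{m_*}$.

*Proof.* Take a tree with its root at level $r$, in which each vertex of level $j\ge1$ has $s_j$ children of level $j-1$. An edge has the level of its upper end. Put the root at $0$, label the edges by vectors, and place each of the $M$ leaves at the sum of the labels above it.

There are $M/M_{j-1}$ edges of level $j$. If their labels lie in $[-M_j,M_j]^k$, the leaves lie in the stated cube, and walking around the tree gives a curve of the stated length. It remains to choose labels that make a minor large. We do this first over the ring $\mathcal O=\mathbb C[[t]]$.

*Step 1: a formal configuration.* For a list $S$ of points of $\mathcal O^k$, let $V_j(S)=(x^\alpha)_{x\in S,|\alpha|\le j}$. Say that a matrix $V$ *contains rank $m$ at depth $\nu$* if $AVB=t^\nu I_m$ for some matrices $A,B$ over $\mathcal O$. By the Smith normal form, this holds exactly when the row module of $V$ contains $t^\nu v_1,\dots,t^\nu v_m$ for vectors $v_i$ over $\mathcal O$ that are independent modulo $t$.

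Write $L_j=\log_2M_j$. We construct lists $S_j$, indexed by the leaves below a vertex of level $j$, such that:

- **(a)** points with a common ancestor of level $l$ agree modulo $t^{L_j-L_l}$;
- **(b)** $V_j(S_j)$ contains rank $m_j\ge(1-\frac1{2\gamma})^jM_j$ at depth $\nu_j=\sum_{l=1}^j(L_j-L_l)$.

Start with $S_0=(0)$. Given $S_j$, put $a=L_{j+1}-L_j$ and $S'=t^aS_j$. Delete the columns of degree $j+1$ from $V_{j+1}(S')$, and multiply each remaining column $\alpha$ by $t^{a(j-|\alpha|)}$. The result is $t^{aj}V_j(S_j)$. So $V_{j+1}(S')$ contains rank $m_j$ at depth $\nu_j+aj=\nu_{j+1}$. If $s_{j+1}=1$, take $S_{j+1}=S'$.

Otherwise $M_{j+1}\le N_{j+1}/(2\gamma)$. Identify the row of $x$ with the tensor $(1,x)^{\otimes(j+1)}$. The reductions of the vectors $v_i$ for $V_{j+1}(S')$ then span an $m_j$-dimensional subspace $W$ of $\operatorname{Sym}^{j+1}\mathbb C^{k+1}$. This is an irreducible representation of the unitary group, of dimension $N_{j+1}$.

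For almost every unitary matrix $U$ and every $x\in S'$, we can write $U(1,x)=u_x\,(1,x^U)$ with $u_x$ a unit of $\mathcal O$. The map $x\mapsto x^U$ preserves congruences, and it replaces the row module by its image under $U$.

Let $S_{j+1}$ consist of the images of $S'$ under $s_{j+1}$ independent Haar-random unitaries $U_i$. It satisfies (a), and its matrix contains rank $\dim\sum_iU_iW$ at depth $\nu_{j+1}$.

By Schur's lemma, the mean of the orthogonal projection $\mathsf P_{UW}$ is $(m_j/N_{j+1})I$. For any fixed subspace $W'$ of dimension at most $M_{j+1}$, therefore,
$$\mathbb E\dim(W'\cap UW)\le\mathbb E\operatorname{tr}(\mathsf P_{W'}\mathsf P_{UW})\le\frac{m_j}{2\gamma}.$$
Each new copy thus adds at least $(1-\frac1{2\gamma})m_j$ dimensions in expectation. Some outcome satisfies (b), which completes the induction. Put $m_*=m_r\ge M/2$.

*Step 2: return to the real numbers.* By the Cauchy–Binet formula, some minor of $V_r(S_r)$ of order $m_*$ vanishes to order at most $m_*\nu_r$ in $t$. As a function of the edge labels, this minor is a homogeneous polynomial $F$ with integer coefficients and degree at most $rm_*$.

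Place each vertex other than the root at one of its descendant leaves in $S_r$. By (a), the resulting labels of level $j$ are divisible by $t^{L_r-L_j}$. Give each variable of level $j$ the cost $L_r-L_j$. Then $F$ must have a monomial of total cost at most $m_*\nu_r$, and its coefficient is a nonzero integer.

By Cauchy's estimate, $|F(z)|\ge2^{-m_*\nu_r}$ at some point $z$ of the complex polydisc whose radii at level $j$ are $M_j/M$. We pass to a real point by Visser's argument [18]. The function $\vartheta\mapsto F(\operatorname{Re}(e^{i\vartheta}z))$ has top Fourier coefficient $2^{-\deg F}F(z)$. So at some real point of the polydisc,
$$|F|\ge(2^{-r}2^{-\nu_r})^{m_*}=\sigma^{m_*}.$$
Multiply these labels by $M$. $\square$

### 6.3 Interpolation at perturbed nodes

Targets will not lie above prescribed nodes. The next lemma allows every node to move within a cell of side $\eta=1/(100\gamma^3)$, at the price of using several polynomials.

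**Lemma 13.** Let $\Omega\subset\mathbb R^k$ be a nonempty finite union of closed unit lattice cubes. Let $E$ be a space of polynomials of degree at most $r$, with $\dim E=m'\ge1$. There are cells $A_1,\dots,A_m\subseteq\Omega$ of the grid $\eta\mathbb Z^k$, possibly repeated, with $m'/2\le m\le m'$ and the following property. Any points $(x_i,y_i)\in A_i\times[0,1]$, $i\le m$, are covered by the graphs of at most $C\log(2m)$ polynomials $P\in E$ with $\max_\Omega|P|\le2m^2$.

*Proof.* The Kiefer–Wolfowitz theorem [12] gives a probability measure $\mu$ on $\Omega$ and an $L^2(\mu)$-orthonormal basis of $E$ whose squares sum to at most $m'$ on $\Omega$. Dividing this basis by $\sqrt{m'}$ gives a map $F:\Omega\to\mathbb R^{m'}$ with
$$|F|\le1,\qquad\int FF^{\mathsf T}d\mu=I/m'.$$
In particular $|F|=1$ $\mu$-almost everywhere.

For independent $a_1,\dots,a_{m'}$ with law $\mu$, the mean of $\sum_{i,l}\langle F(a_i),F(a_l)\rangle^2$ is at most $2m'$. In some outcome, at least half the indices $i$ therefore satisfy $\sum_l\langle F(a_i),F(a_l)\rangle^2\le4$. Keep these indices, and let $A_i\subseteq\Omega$ be a cell containing $a_i$. Markov's polynomial inequality, applied to $\langle v,F\rangle$ for unit vectors $v$, gives
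$$|F(x_i)-F(a_i)|\le2r^2k\eta\le1/50.$$

Let $S$ be the set of indices not yet covered. Let $B_0$ and $B$ have rows $F(a_i)$ and $F(x_i)$ respectively, for $i\in S$. The squares of the singular values of $B_0$ sum to $|S|$, and their fourth powers sum to at most $4|S|$. By Cauchy–Schwarz, at least $|S|/16$ of them are at least $1/\sqrt2$.

By Mirsky's inequality, the squared differences between corresponding singular values of $B$ and $B_0$ sum to at most $\|B-B_0\|_{\mathrm{HS}}^2\le|S|/2500$. At most $|S|/100$ of the differences exceed $1/5$. So $B$ has $p\ge|S|/20$ singular values that are at least $1/2$.

Restrict $B$ to the span of the corresponding right singular vectors, and choose $p$ rows whose determinant has maximal modulus. There is a vector $v$ in this span with $\langle v,F(x_i)\rangle=y_i$ for the chosen rows. By Cramer's rule, every restricted row is a combination of the chosen ones with coefficients in $[-1,1]$. Hence
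$$|v|\le2|Bv|\le2p\sqrt{|S|}\le2m^2.$$
The graph of $\langle v,F\rangle$ covers at least a twentieth of the remaining points. Repeat until none remain. $\square$

**Proposition 14.** There are a height $H$ and cells $A_1,\dots,A_m$ of the grid $\eta\mathbb Z^k$, with
$$\gamma^{-C\gamma}\Lambda^\gamma\le H\le(M/2)^{r+1},\qquad cM/\gamma^2\le m\le M,$$
such that any $m$ targets, the $i$th lying in $A_i\times[0,H]$, can be visited by a closed trajectory from $(0,0)$ of length at most $C\gamma^4M$.

*Proof.* The square submatrix from Lemma 12 has singular values at most $(2\gamma)^\gamma$, and their product is at least $\sigma^{m_*}$. If $m'$ of them are at least $\sigma/2$, then
$$\big(2(2\gamma)^\gamma/\sigma\big)^{m'}\ge2^{m_*}.$$
So $m'\ge cM/\gamma^2$. The corresponding right singular vectors span an $m'$-dimensional space $E$ of polynomials $P=\sum c_\alpha(x/M)^\alpha$, on which
$$\sum|c_\alpha|\le\frac{2M}\sigma\max_i|P(x^{(i)})|.$$

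Apply Lemma 13 to $E$, with $\Omega$ made of one lattice cube containing each $x^{(i)}$. Set
$$H=\frac{\sigma(M/2)^{r+1}}{4M^3}=2^{-2r-3}M^{-2}\prod_{j=1}^rM_j.$$
This satisfies the stated bounds, since $M_j\ge N_j/(4\gamma)$.

After scaling heights by $H$, Lemma 13 covers the targets by at most $C\gamma$ graphs, each with $\sum|c_\alpha|\le(M/2)^{r+1}$. For each of these polynomials $P$, go to $(0,P)$ by Lemma 11. Keeping $P$ fixed, follow the curve of Lemma 12, with a detour of length at most $2\sqrt k$ for each target on the graph. Then return to $(0,0)$. Each polynomial costs at most $C\gamma^3M$. $\square$

### 6.4 The covering algorithm

*Proof of Theorem 2.* Since $f$ is Riemann integrable, we can partition $[0,1]^d$ into finitely many cubes $B$ and choose positive numbers $f_B\ge\sup_Bf$ with
$$\sum_Bf_B^{1-1/\gamma}\operatorname{Vol}B\le2\int f^{1-1/\gamma}. \tag{8}$$

Consider the targets in one cube $B$. Define $\varepsilon$ by $nf_B\eta^kH\varepsilon^\gamma=m$. Tile space by boxes with horizontal side $\varepsilon\eta$ and height $\varepsilon^{r+1}H$. The number of these targets in any box is binomial with mean at most $m$.

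After dilation, Proposition 14 gives a pattern of $m$ boxes. Use all its grid translates whose base points lie in a rectangle extending $B$ by $O(\varepsilon)$, large enough to include every translate that meets $B$. There are $(1+o(1))nf_B\operatorname{Vol}B/m$ of them.

Every box that meets $B$ occurs exactly once in each of the $m$ positions of the pattern. Divide its targets as evenly as possible among these $m$ occurrences. A translate whose boxes contain $n_1,\dots,n_m$ targets then needs at most $\max_i\lceil n_i/m\rceil$ runs of the maneuver, with dummy targets in empty positions. We have
$$\mathbb E\max_i\lceil n_i/m\rceil\le2+\frac1m\Big(\sum_i\operatorname{Var}n_i\Big)^{1/2}\le3.$$
Moving one target changes the sum of these maxima by at most $2m$. By the bounded differences inequality, at most $4nf_B\operatorname{Vol}B/m$ runs are needed wvhp.

The base configuration of each translate has a constant polynomial. Neighboring base configurations are at distance at most $2\gamma M\varepsilon$, by Lemma 11 in the vertical direction and by sliding in the others. Visit them in serpentine order. The time spent on $B$ is at most
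$$C\gamma^4M\varepsilon\,\frac{nf_B\operatorname{Vol}B}{m}\le C\gamma^6\Big(\frac m{\eta^kH}\Big)^{1/\gamma}(nf_B)^{1-1/\gamma}\operatorname{Vol}B\le\frac{\gamma^C}\Lambda(nf_B)^{1-1/\gamma}\operatorname{Vol}B.$$

During these maneuvers, $x$ is within $O(\varepsilon)$ of $[0,1]^k$, and $P$ is within $O(\varepsilon)$ of a constant in $[0,1]$. So the vehicle stays in $K_0$ for large $n$. Travel between cubes costs $O(1)$ within $K_0$, by sliding and by Lemma 11 at a small fixed scale. Summing over $B$, and using (8) and $g^{1/\gamma}\le2$, proves the theorem. $\square$

## 7. Adversarial Targets and the Limiting Constant

### 7.1 Adversarial targets

*Proof of Theorem 4.* Put $\varepsilon=n^{-1/\gamma}$. The grid $\varepsilon\mathbb Z^k\times\varepsilon^{r+1}\mathbb Z$ has at least $n$ points in the unit cube. Travel between two of them with different $x$ takes time at least $\varepsilon$. By (2), so does travel between two with the same $x$. This proves the first claim.

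The second follows from Theorem 2, because Hölder's inequality and (3) give $I(f)\le4\gamma$. $\square$

### 7.2 One system with two constants

*Proof of Theorem 5.* Let $\chi$ be a smooth positive function equal to $1$ on $[-1,2]^k$ and to a small constant $\zeta$ on $[3,6]^k$. In (1), multiply every term of $\dot P$ by $\chi(x)$, except the term with $\alpha=(r,0,\dots,0)$. The spaces $D^j$ do not change. So the system is regular, and $\gamma$ and $\Gamma$ do not depend on $\zeta$.

Let $f_1$ be uniform on $[0,1]^d$ and $f_2$ uniform on $[4,5]^k\times[0,1]$. Theorem 2 gives the bound for $f_1$.

For $f_2$, replace $K$ by its part above the support. Near these configurations the system agrees with the one that has $\chi\equiv\zeta$. That system has all the symmetries of Section 2.3 and still satisfies (3). It therefore suffices to construct tubes for it at $q=(0,0)$ and $\varepsilon=1$. Put $T=2\Gamma$.

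First let $\zeta=0$. Then $P$ depends only on $x_1$, and $(x_1,P(x))$ is a trajectory of the planar model $Z=u\,\partial_{z_1}+vz_1^r\,\partial_{z_2}$. Indeed, writing $a=x_1(t)$, the map $G_t(z)=(a+z_1,\ z_2+P_t(a+z_1))$ solves (4).

For this model $\Lambda(2,r+2)^{r+2}=(r+1)!$ and $\operatorname{Vol}\hat R_1\le4$. Lemma 9 thus gives at most $\exp(C\gamma^5T)$ sequences of planar sets, each of area at most $\gamma^{C\gamma}$.

Record also the integer parts of $x_2,\dots,x_k$ at integer times. There are at most $3^{kT}$ possible records, and each confines these coordinates to a cube of side $3$ during every unit interval. Taking products, and then unions over time, gives at most $\exp(C\gamma^5T)$ compact tubes of volume at most $T\gamma^{C\gamma}$.

For $\zeta>0$, the same control gives the same $x(t)$ and changes the height by at most $\zeta T^{r+1}$. Choose $\zeta$ so small that thickening the finitely many tubes by this amount at most doubles their volumes. By (3), the system has $(C\gamma^5,\gamma^{C\gamma})$-tubes at every point of $K$. Proposition 10 gives the bound for $f_2$. $\square$

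## 8. Conclusion

For regular symmetric systems with targets visited from a compact set, the agility integral can overestimate the optimal random tour by the factor $\Lambda(d,\gamma)$, and by no more, up to powers of $\gamma$. The same count drives both bounds. The coefficients of order at most $j$ can be recorded, or fitted to targets, about once in every $N_j$ steps.

### 8.1 Future work

The polynomial factors remain to be determined. They are the whole question in the plane, where $\Lambda(2,\gamma)$ has order $\gamma$. We also do not know the optimal base when the fibers must be closed manifolds, or when drift is allowed.

## Appendix A. Proof of Lemma 6

We use the following facts about equiregular systems [5], [11, Chapter 2 and appendices].

- Composing the flows of a frame adapted to $(D^j)$, in any fixed order and starting at $q$, gives privileged coordinates that depend smoothly on $q$.
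- Dilate these coordinates by $1/\varepsilon$ according to their weights. For a section $W$ of $D^j$, the field $\varepsilon^jW$ then converges smoothly on compact sets, as $(q,\varepsilon)\to(q_0,0)$, to a field $\hat W$.
- The limit fields are left-invariant for a Carnot group structure $\mathbb G$ on the coordinate space, with identity $0$ and the given dilations. The $\hat h_a$ generate its Lie algebra.

We also use that, under this convergence of the control fields, the rescaled travel times converge uniformly on compact sets to those of $\mathbb G$. See [5] for Euclidean control sets and [3] for general norms.

By regularity, each $D^j$ meets the tangent spaces of the fibers in a bundle of constant rank. We can therefore choose an adapted frame $Y_1,\dots,Y_d,V_1,\dots,V_l$ in which $Y_i$ has weight $w_i$ and the $V_a$ are tangent to the fibers. Use the coordinates
$$\Phi_q(z,v)=e^{v_1V_1}\circ\dots\circ e^{v_lV_l}\circ e^{z_1Y_1}\circ\dots\circ e^{z_dY_d}(q).$$
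The position $[\Phi_q(z,v)]$ does not depend on $v$. Call it $\psi_q(z)$. This is a chart, and rescaling $Y_1$ gives $\psi_{q_0}$ unit Jacobian at $0$.

The fields $\hat V_a$ are tangent to the level sets of $z$. They are independent at $0$, and hence everywhere by left-invariance. So left translations permute these level sets, and $\mathbb G$ acts transitively on $\mathbb R^d$, compatibly with the dilations.

Let $Z_u$ generate the action of $\exp(s\hat h_u)$. It is smooth and homogeneous of degree $-1$, and therefore polynomial. Transitivity makes its brackets span at $0$, so $Z$ is a model. If $a_t\in\mathbb G$ is the trajectory of $\hat h_{u(t)}$ from the identity, then $G_t(z)=a_t\cdot z$ solves (4), and the $z$-coordinate of $a_t$ is $G_t(0)$. Part 1 follows from Gronwall's inequality.

As $(q,\varepsilon)\to(q_0,0)$, the rescaled set $R_\varepsilon(q)$ lies between the balls of $\mathbb G$ of radii $1-o(1)$ and $1+o(1)$. Projecting gives
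$$\varepsilon^{-\gamma}\operatorname{Vol}\bar R_\varepsilon(q)\to\operatorname{Vol}\hat R_1.$$
The limit is joint in $q$ and $\varepsilon$, and it exists at every $q_0$. This proves part 2.

In the same way, for a fixed smooth volume on $\mathcal Q$, the ratio $\varepsilon^{-\Gamma}\operatorname{Vol}R_\varepsilon(q)$ has a positive joint limit. Balls of radius $\rho/3$ about $\rho$-separated points are disjoint. Comparing volumes gives part 3, with the bound $2\cdot10^\Gamma\le e^{3\Gamma}$. $\square$

## Appendix B. The Largest Value of $\Lambda$

Stirling's formula gives, uniformly for $j\le r$,
$$\log N_j=(k+j)\log(k+j)-k\log k-j\log j+O(\log\gamma).$$
Put $\rho=r/(\gamma-1)$ and recall that $k+r=\gamma-1$. Comparing the sum over $j$ with an integral gives $\log\Lambda=\gamma\,\phi(\rho)+O(\log\gamma)$, where
$$\phi(\rho)=-\tfrac12\big[(1-\rho^2)\log(1-\rho)+\rho^2\log\rho+\rho(1-\rho)\big].$$
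Since
$$\phi'(\rho)=\rho\Big(1+\log\frac{1-\rho}\rho\Big),$$
the maximum is attained at $\rho=e/(1+e)$. Its value is
$$\tfrac12\Big(\log(1+e)-\frac e{1+e}\Big)=\log\lambda.$$
Rounding $r$ to an integer changes $\gamma\phi(\rho)$ by $O(1)$. Hence $\log\max_d\Lambda(d,\gamma)=\gamma\log\lambda+O(\log\gamma)$, which completes the proof of Corollary 3. $\square$
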